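\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\toP}{\stackrel{P}{\to}}

\begin{document}

\title[ME Plots of Stationary Sequences]{What does a Linear Mean Excess Plot Say about a Stationary Sequence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghosh and Resnick showed, under side conditions, that iid data whose mean excess plot becomes linear for every intermediate number of upper order statistics come from a domain of attraction. We ask what remains of this for stationary data and one nondecreasing intermediate sequence $k$. If the plot, divided by its threshold, converges in probability to the Pareto line with shape $0<\xi<1$, then stationarity alone forces the marginal tail to be at least $x^{-1/\xi-o(1)}$. Up to tail equivalence, every such tail occurs. When $k$ outgrows all powers of $\log n$, the marginals compatible with almost sure convergence are exactly the mixtures with a component in the Fr\'echet domain of shape $\xi$. If the plot is divided by a spacing instead, every absolutely continuous marginal is compatible with convergence in probability to every generalized Pareto line. We also find strong mixing rates that restore the converse. For $k=\lceil n^\vartheta\rceil$ and mixing coefficients at most $m^{-r}$, it holds if and only if $\vartheta(1+r)>1$.
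\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A straight mean excess (ME) plot is the usual graphical evidence for a generalized Pareto distribution (GPD) in the tail of a data set \citep{DS90}. The standard GPD with shape $\xi$ is the law of $\psi_\xi(U)$, where $U$ is uniform on $(0,1)$ and
\[
 \psi_\xi(s)=\frac{s^{-\xi}-1}{\xi}\quad(\xi\ne0),\qquad \psi_0(s)=\log(1/s).
\]
For $\xi<1$, the closure of the graph of its ME function $u\mapsto E[X-u\mid X>u]$ is
\[
 \mathcal L_\xi:=\{(x,y)\in[0,\infty)^2:(1-\xi)y=1+\xi x\}.
\]
This is a half-line when $\xi\ge0$ and a segment when $\xi<0$.

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary with marginal distribution $F$, and order $X_1,\dots,X_n$ as $X_{(1)}\ge\dots\ge X_{(n)}$. Put
\[
 \hat M_i:=\frac1{i-1}\sum_{j<i}\big(X_{(j)}-X_{(i)}\big).
\]
Without ties this is the empirical ME function at $X_{(i)}$. We use the same formula when there are ties. The ME plot of the $k$ largest observations on the scale $D$ is
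\[
 \mathcal S_n(D):=\frac1D\Big\{\big(X_{(i)}-X_{(k)},\hat M_i\big):2\le i\le k\Big\},
\]
which we take to be empty if $D\le0$. Call $k=k_n$ \emph{intermediate} if it is nondecreasing, $1\le k_n\le n$, $k_n\to\infty$ and $k_n/n\to0$. Linearity of the plot means that, as random closed sets,
\begin{equation}\label{eq:L}
 \mathcal S_n(D_n)\toP\mathcal L_\xi .
\end{equation}

For iid data, \citet{GR10} derived \eqref{eq:L} from the maximal domain of attraction condition $F\in MDA(\xi)$, and \citet{DG13,DG16} added confidence bands. \citet{GR11} proved converses, in the spirit of the theorem of \citet{M82} on the Hill estimator. These assume independence and convergence for \emph{every} intermediate sequence. They also assume a moment of order $1+\epsilon$ if $\xi>0$, a normalization involving the endpoint if $\xi<0$, and a nonrandom normalization if $\xi=0$.

The plot is often drawn for a time series and one choice of $k$. We determine how much of the converse holds in that setting.

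\subsection{Background}
The answer depends on the scale. The converses of \citet{GR11} use what we call the \emph{anchored} scales,
\begin{equation}\label{eq:anch}
 D_n=\begin{cases}
 \xi X_{(k)}, & 0<\xi<1,\\
 |\xi|(\kappa-X_{(k)}), & \xi<0,\\
 a(n/k), & \xi=0,
 \end{cases}
\end{equation}
where $\kappa\in\mathbb R$ and $a$ is positive, continuous and slowly varying on $[1,\infty)$. With the first of these, \eqref{eq:L} says that the points $(X_{(i)},\hat M_i)/X_{(k)}$ approach $\{(t,\xi t/(1-\xi)):t\ge1\}$. For $\xi\le0$ the direct theorems use instead, up to constant factors, the \emph{spacing} scales
\begin{equation}\label{eq:spac}
 D_n=\frac{X_{(\lceil k/2\rceil)}-X_{(k)}}{\psi_\xi(1/2)}\quad(\xi<1),\qquad
 D_n=|\xi|\big(X_{(1)}-X_{(k)}\big)\quad(\xi<0).
\end{equation}
Fix one intermediate sequence. We prove the following.
\begin{itemize}
\item If \eqref{eq:L} holds with $D_n=\xi X_{(k)}$ and $0<\xi<1$, then $\bar F(x)\ge x^{-1/\xi-o(1)}$. No ergodicity or moments are needed. There are analogous bounds for the other anchored scales, provided $\int^\infty a(t)\,dt/t=\infty$ when $\xi=0$ (Theorem \ref{thm:lower}).
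\item For $0<\xi<1$ this bound describes the possible marginals exactly, up to tail equivalence. If $\log k/\log\log n\to\infty$, almost sure convergence is possible exactly when $F$ has a mixture component in $MDA(\xi)$ (Theorem \ref{thm:class}).
\item With the spacing scales, an ergodic sequence with any given absolutely continuous marginal can satisfy \eqref{eq:L} for any given $\xi<1$ (Theorem \ref{thm:any}). So the change of normalization made by \citet{GR11} is essential for stationary data.
\item The anchored converse holds if the strong mixing coefficients satisfy $(n/k)\alpha(\lceil ck\rceil)\to0$ for some $c<1$ (Theorem \ref{thm:mix}). If $k/n$ decreases up to a constant factor, every rate violating this for some $c>1$ admits a counterexample (Theorem \ref{thm:sharp}).
\end{itemize}
Our hypothesis is always convergence of the whole plot. The proofs of \citet{GR11} use only its leftmost point, and we do not decide whether that would suffice for the lower bound.

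Earlier work on tail estimation under dependence, such as \citet{H91}, \citet{RS98} and \citet{D03}, starts from a domain of attraction condition and deduces limit theorems. The closest relatives of our examples are stationary sequences whose maxima behave like those of a lighter ``phantom'' distribution \citep{OB87,A98,DJL15}. We borrow from that literature the idea of hiding mass in long stays of a Markov chain. For maxima, the one-sided comparison with $F$ is just $P[X_{(1)}>x]\le n\bar F(x)$. The plot, however, has been divided by $X_{(k)}$, and the main step below is to recover the growth of $X_{(k)}$ from the shape of the plot.

\subsection{Miscellany}
We write $\bar F=1-F$, $b(t)=F^\leftarrow(1-1/t)$, and $X_{(i),n}$ when the sample size matters. Set $t_n=n/k_n$. Monotonicity of $k$ gives
\begin{equation}\label{eq:tn}
 t_m\le (m/n)\,t_n,\qquad m\ge n .
\end{equation}
Closed sets carry the Fell topology. Thus $C_n\to C$ when each point of $C$ is a limit of points of $C_n$, and each subsequential limit of points of $C_n$ lies in $C$. The topology is metrizable \citep{Mo05}, so deterministic implications carry over to convergence in probability by taking subsequences.

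The class $RV_\rho$ consists of the functions regularly varying at infinity with index $\rho$. We use the uniform convergence theorem and Karamata's theorem \citep{BGT89}. In particular, if $a\in RV_0$ and
\[
 A(t):=\int_1^t a(v)\,\frac{dv}v,
\]
then $A\in RV_0$ and $a=o(A)$. Finally, $\alpha(m)$ is the supremum of $|P(B\cap B')-P(B)P(B')|$ over $B\in\sigma(X_i,i\le0)$ and $B'\in\sigma(X_i,i\ge m)$. The sequence is strongly mixing if $\alpha(m)\to0$.

\section{Which marginals can give a linear plot?}\label{sec:main}

We first translate convergence of sets into a statement about order statistics.

\begin{lemma}\label{lem:plot}
Let $\xi<1$ and let $x_1\ge\dots\ge x_k=0$ be numbers depending on $n$, with $k\to\infty$. Put $e_i=(i-1)^{-1}\sum_{j<i}x_j$ and $y_i=e_i-x_i$. If $\{(x_i,y_i):2\le i\le k\}\to\mathcal L_\xi$, then
\begin{equation}\label{eq:quant}
 x_{\lceil sk\rceil}\to\psi_\xi(s),\qquad 0<s\le1 .
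\end{equation}
Conversely, the sets converge to $\mathcal L_\xi$ if \eqref{eq:quant} holds, $e_k\to1/(1-\xi)$ and, when $\xi<0$, $x_1\to1/|\xi|$.
\end{lemma}

\begin{proof}
We have $0\le x_i,y_i\le e_i$ and $e_k\le e_i\le e_k(k-1)/(i-1)$. Some point of the plot stays bounded, so $e_k$ is bounded. Hence for fixed $s$ the points with $i\ge sk$ stay in a compact set, and they approach $\mathcal L_\xi$ uniformly. This means that $y_i=1+\xi e_i+o(1)$ uniformly in $i\ge sk$. Taking $i=k$ gives $e_k\to1/(1-\xi)$. Also
\[
 e_i-e_{i+1}=\frac{y_i}{i}=\frac{1+\xi e_i+o(1)}{i}.
\]
This is an Euler scheme for $-ve'(v)=1+\xi e(v)$, $e(1)=1/(1-\xi)$, whose solution is
\[
 e(v)=\psi_\xi(v)+\frac{v^{-\xi}}{1-\xi}=\frac1v\int_0^v\psi_\xi(u)\,du .
\]
The discrete Gronwall inequality gives $e_i=e(i/k)+o(1)$ for $i\ge sk$. Therefore $x_i=e_i-y_i=\psi_\xi(i/k)+o(1)$.

For the converse, \eqref{eq:quant} is locally uniform by monotonicity. The identity $(i-1)e_i=(k-1)e_k-\sum_{i\le j<k}x_j$ gives $e_i=e(i/k)+o(1)$ for $i\ge sk$. So these points converge to the part of $\mathcal L_\xi$ with $x\le\psi_\xi(s)$. The other points satisfy $x_i\ge\psi_\xi(s)-o(1)$ and $0\le y_i\le x_1-x_i$. As $s\downarrow0$ they leave every compact set if $\xi\ge0$, and approach the endpoint of $\mathcal L_\xi$ if $\xi<0$.
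\end{proof}

By the lemma and the law of large numbers,
\begin{equation}\label{eq:exact}
 \parbox{0.82\textwidth}{if $(X_{(i)}-X_{(k)})/D_n$, $i<k$, is an ordered iid standard GPD sample, then \eqref{eq:L} holds for $D_n$ and for the spacing scales.}
\end{equation}
Indeed, the spacing scales are then $D_n(1+o_P(1))$.

Now suppose \eqref{eq:L} holds with an anchored scale. Define
\[
 Y_i=\xi^{-1}\log X_i^+,\qquad Y_i=\xi^{-1}\log(\kappa-X_i)^+,\qquad Y_i=X_i
\]
for $\xi>0$, $\xi<0$ and $\xi=0$ respectively, and set $a\equiv1$ if $\xi\neq0$. Each $Y_i\in[-\infty,\infty]$ is a nondecreasing function of $X_i$. By Lemma \ref{lem:plot}, $Y_{(k)}$ is finite with probability tending to one, and
\begin{equation}\label{eq:Y}
 \frac{Y_{(\lceil sk\rceil)}-Y_{(k)}}{a(t_n)}\toP\log\frac1s\qquad\text{locally uniformly in }s\in(0,1].
\end{equation}
The convergence is almost sure if it is so in \eqref{eq:L}.

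By Birkhoff's theorem, a fixed Borel set that $(Y_i)_{i\ge1}$ visits is almost surely visited with positive limiting frequency. This has two consequences. First, $Y_{(k)}\to\sup_{i\ge1}Y_i$ a.s. The supremum dominates every $Y_{(k)}$, so it exceeds $-\infty$ a.s., and
\begin{equation}\label{eq:tight}
 \lim_{R\to\infty}\limsup_{n\to\infty}P[Y_{(k)}<-R]=0 .
\end{equation}
Second, the law $F_Y$ of $Y_1$ has no atom at its right endpoint $y^*\le\infty$. Otherwise, with positive probability, $Y_{(k)}=Y_{(1)}=y^*$ for all large $n$, contrary to \eqref{eq:Y}. In particular $Y_i<\infty$ a.s.

\subsection{General stationary case}

\begin{theorem}\label{thm:lower}
Let $(X_i)$ be stationary, and suppose \eqref{eq:L} holds for one intermediate sequence with the anchored scale \eqref{eq:anch}.
\begin{enumerate}[(i)]
\item If $0<\xi<1$, then
\begin{equation}\label{eq:lower}
 \liminf_{x\to\infty}\frac{\log\bar F(x)}{\log x}\ge-\frac1\xi .
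\end{equation}
\item If $\xi<0$, then $F$ has right endpoint $\kappa$ and $\bar F(\kappa-x)\ge x^{1/|\xi|+o(1)}$ as $x\downarrow0$.
\item If $\xi=0$ and $A(t)\to\infty$, then $\liminf_{t\to\infty}b(t)/A(t)\ge1$.
\end{enumerate}
\end{theorem}

Iid GPD samples show that none of the three constants can be improved. The proof follows the expected average of the largest observations as the sample size doubles. Pooling two blocks cannot lower this average, while shrinking the fraction retained raises it at a rate that can be read from the plot. The first fact is the familiar concavity of expected shortfall under mixtures; compare \citet{RU02}.

\begin{proof}
In all three cases $A(t)\to\infty$. Fix $0<\delta<1$. We claim that for every large $t$ there is an $n$ with
\begin{equation}\label{eq:key}
 \max_{m\le n}t_m\le t\qquad\text{and}\qquad P\big[Y_{(k_n),n}>(1-\delta)A(t)\big]\ge\delta/2 .
\end{equation}

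Put $c_\epsilon=\int_\epsilon^1(\log(1/s)-2\epsilon)\,ds$, which tends to $1$ as $\epsilon\downarrow0$. Fix $\epsilon>0$ so small that
\[
 \gamma:=(1-\epsilon)\,c_\epsilon\,(1-\epsilon-\delta/2)>1-\delta .
\]
For $j\ge0$ let
\[
 p_j=1/t_{2^j},\qquad q_j=\min_{i\le j}p_i,\qquad a_j=a(1/p_j),\qquad Q_j(v)=Y_{(\lceil 2^jv\rceil),2^j}.
\]
By \eqref{eq:tn}, $p_{j+1}\ge p_j/2$. Hence
\begin{equation}\label{eq:nest}
 [q_{j+1},q_j]\subset[p_j/2,p_j]\qquad\text{whenever }q_{j+1}<q_j .
\end{equation}
Let $B_j$ be the event that $Q_j(p_j)\ge-R$ and
\[
 \big|Q_j(sp_j)-Q_j(p_j)-a_j\log(1/s)\big|\le\epsilon a_j,\qquad \epsilon/2\le s\le1 .
\]
Using \eqref{eq:Y}, \eqref{eq:tight} and slow variation, choose $R>0$ and $j_0$ such that for $j\ge j_0$ we have $P(B_j)\ge1-\epsilon$, and $a_j\ge(1-\epsilon)a(1/p)$ for all $p\in[p_j/2,p_j]$. These choices do not involve $t$.

Given $t$, set
\[
 z=(1-\delta)A(t),\qquad z'=z+\big(\epsilon+\log(2/\epsilon)\big)\sup_{1\le v\le t}a(v).
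\]
Since $a=o(A)$ and $A\uparrow\infty$, we have $z'\sim z$. Let $\chi(y)=\min\{\max\{y,-R\},z'\}$ and
\[
 \phi_j(p)=E\Big[\frac1p\int_0^p\chi(Q_j(v))\,dv\Big]\in[-R,z'],\qquad 0<p\le1 .
\]
The quantity $2^j\int_0^p\chi(Q_j(v))\,dv$ is the maximum of $\sum_{i\le2^j}w_i\chi(Y_i)$ over weights $w_i\in[0,1]$ with sum $2^jp$. In a sample of size $2^{j+1}$, one admissible choice is to use the optimal weights of each half. Stationarity therefore gives
\begin{equation}\label{eq:pool}
 \phi_{j+1}(p)\ge\phi_j(p).
\end{equation}
Differentiation in $p$ gives
\begin{equation}\label{eq:diff}
 \phi_j(q_{j+1})-\phi_j(q_j)=\int_{q_{j+1}}^{q_j}E\Big[\int_0^1\big(\chi(Q_j(sp))-\chi(Q_j(p))\big)\,ds\Big]\frac{dp}p .
\end{equation}
The inner integrand is always nonnegative. On $B_j\cap[Q_j(p_j)\le z]$, the truncation has no effect when $p\in[p_j/2,p_j]$ and $s\ge\epsilon$. For such $p$ the inner integral is then at least $c_\epsilon a_j$.

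Let $j_1$ be the last index with $q_{j_1}\ge2/t$. Suppose that $P[Q_j(p_j)>z]<\delta/2$ for all $j_0\le j\le j_1$. Then \eqref{eq:nest}, \eqref{eq:pool} and \eqref{eq:diff} yield
\[
 \phi_{j+1}(q_{j+1})-\phi_j(q_j)\ge\gamma\big(A(1/q_{j+1})-A(1/q_j)\big),\qquad j_0\le j\le j_1 .
\]
Summing, and using $1/q_{j_1+1}>t/2$, we get
\[
 z'+R\ge\gamma\big(A(t/2)-A(1/q_{j_0})\big).
\]
The left side is asymptotic to $(1-\delta)A(t)$ and the right side to $\gamma A(t)$, so this fails for large $t$. Hence some $n=2^j$ with $j\le j_1$ satisfies the second part of \eqref{eq:key}. It satisfies the first part too, because \eqref{eq:tn} gives $t_m\le2/q_j\le t$ for $m\le2^j$. This proves the claim.

Markov's inequality gives $P[Y_{(k)}>z]\le t_n\bar F_Y(z)$. So for all large $t$,
\[
 \bar F_Y\big((1-\delta)A(t)\big)\ge\frac{\delta}{2t}.
\]
If $\xi\ne0$, then $A=\log$, and since $\delta$ is arbitrary, $\bar F_Y(y)\ge e^{-y-o(y)}$. Together with $Y_1<\infty$, this gives (i) and (ii). If $\xi=0$, then $b(4t/\delta)\ge(1-\delta)A(t)$, and (iii) follows from $A\in RV_0$.
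\end{proof}

\subsection{Fr\'echet case}
For a positive slope we can list the possible marginals.

\begin{theorem}\label{thm:class}
Fix $0<\xi<1$ and an intermediate sequence $k$, and let $D_n=\xi X_{(k)}$.
\begin{enumerate}[(a)]
\item A distribution $F_0$ satisfies \eqref{eq:lower} if and only if some stationary sequence satisfying \eqref{eq:L} has $\bar F(x)\sim\bar F_0(x)$ as $x\to\infty$.
\item Suppose $\log k_n/\log\log n\to\infty$. A distribution $F$ is the marginal of a stationary sequence with $\mathcal S_n(D_n)\to\mathcal L_\xi$ a.s.\ if and only if
\begin{equation}\label{eq:comp}
 F=cG+(1-c)H
\end{equation}
for some $0<c\le1$ and some distributions $G,H$ with $\bar G\in RV_{-1/\xi}$.
\end{enumerate}
In both parts the sequence can be chosen strongly mixing.
\end{theorem}

For example, a Cauchy marginal is compatible with every positive slope, and a lognormal marginal with none.

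\begin{proof}
\emph{Step 1: the iid part.} Assume \eqref{eq:comp}. Let $Z_i$ be iid with law $cG+(1-c)\delta_{-\infty}$, and put
\[
 T=c\bar G,\qquad \Pi_n(u)=\sum_{i\le n}(Z_i-u)^+ .
\]
Fix $1<r<\min\{2,1/\xi\}$. By Karamata's theorem,
\[
 E(Z_1-u)^+\sim\frac{\xi}{1-\xi}uT(u),\qquad E\big((Z_1-u)^+\big)^r=O(u^rT(u)).
\]
The inequality $E|\sum\eta_i|^r\le2\sum E|\eta_i|^r$ for independent centered variables \citep{BE65} gives
\begin{equation}\label{eq:BE}
 P\Big[\Big|\frac{\Pi_n(u)}{E\Pi_n(u)}-1\Big|>\epsilon\Big]\le C_\epsilon\,(nT(u))^{1-r},\qquad u\ge1 .
\end{equation}
Choose $u_n\ge1$ with $T(u_n)\sim k/n$. Then
\begin{equation}\label{eq:Pi}
 \frac{\Pi_n(xu_n)}{ku_n}\toP\frac{\xi}{1-\xi}\,x^{1-1/\xi},\qquad x>0 .
\end{equation}

Under the growth condition in (b), \eqref{eq:Pi} holds a.s. To see this, fix $\lambda>1$ and apply \eqref{eq:BE} to the pairs $(n,u)=(\lceil\lambda^l\rceil,\lambda^m)$, $l,m\ge1$, with $nT(u)\ge l^{3/(r-1)}$. Since $T(u)=O(1/u)$, there are $O(l)$ such pairs for each $l$, so the bounds are summable. For large $n$ the grid points adjacent to $(n,xu_n)$ are among these pairs, because $k$ outgrows every power of $\log n$. Now use the Borel--Cantelli lemma and the monotonicity of $\Pi_n(u)$ in both arguments, and let $\epsilon\downarrow0$ and $\lambda\downarrow1$.

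Both sides of \eqref{eq:Pi} are convex in $x$, so the right derivatives converge. That is, $k^{-1}\#\{i\le n:Z_i>xu_n\}\to x^{-1/\xi}$. Hence
\[
 \frac{Z_{(\lceil sk\rceil)}}{u_n}\to s^{-\xi}\quad(0<s\le1),\qquad \frac{\Pi_n(Z_{(k)})}{(k-1)\xi Z_{(k)}}\to\frac1{1-\xi}.
\]
By Lemma \ref{lem:plot}, the plot of the $Z_i$ converges to $\mathcal L_\xi$ in probability, and a.s.\ under the growth condition.

\emph{Step 2: hiding $H$.} Let $v_n=\frac12\inf_{m\ge n}u_m$, so that $v_n\uparrow\infty$, and put
\[
 \rho(w)=\big(2+\#\{i:v_i<w\}\big)^{-2}.
\]
Consider the Markov chain that stays at $w$ with probability $1-\rho(w)$, and otherwise jumps to a fresh draw from $\rho\,dH/\int\rho\,dH$. The law $H$ is invariant. Let $(W_i)$ be a stationary version, independent of $(Z_i)$. The chain is aperiodic and regenerates at each jump, with mean cycle length $1/\int\rho\,dH<\infty$. Its transition probabilities therefore converge to $H$ in total variation, and it is strongly mixing.

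The probability of a jump into $(v_i,\infty)$ at time $i$ is $\int_{(v_i,\infty)}\rho\,dH\le i^{-2}$. Hence, a.s., $\max_{1\le i\le n}W_i\le v_n$ for all large $n$.

Set $X_i=Z_i$ if $Z_i>-\infty$, and $X_i=W_i$ otherwise. This sequence is stationary and strongly mixing, with marginal $F$. Since $Z_{(k)}/u_n\to1$ and $v_n\le u_n/2$, its $k$ largest values are those of the $Z_i$ with probability tending to one. Under the growth condition this is true a.s.\ for all large $n$. So \eqref{eq:comp} is sufficient for \eqref{eq:L}, and it is sufficient in (b).

\emph{Step 3: part (a).} Necessity is Theorem \ref{thm:lower}. For sufficiency we use a minorant. Given $0\le g(y)=o(y)$, take $y_0$ large and set
\[
 \varepsilon(y)=\sup_{v\ge\max\{y,y_0\}}\frac{g(v)}v,\qquad \Phi(y)=\exp\Big(-y-\int_0^y\varepsilon(v)\,dv\Big).
\]
The function $\Phi$ is continuous and decreasing. Since $\varepsilon\downarrow0$,
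\begin{equation}\label{eq:minor}
 \Phi(y)\le e^{-y-g(y)}\quad(y\ge y_0),\qquad \Phi(\xi^{-1}\log\cdot)\in RV_{-1/\xi}.
\end{equation}
If $F_0$ satisfies \eqref{eq:lower}, then $\bar F_0(e^{\xi y})\ge e^{-y-g_0(y)}$ for large $y$, with $0\le g_0(y)=o(y)$. Taking $g(y)=g_0(y)+\sqrt y$ produces a tail $\bar G\in RV_{-1/\xi}$ with $\bar G=o(\bar F_0)$. Let $F$ have tail $\bar F_0+\bar G$ beyond a large point $x_0$, and its remaining mass at $x_0$. Then $\bar F\sim\bar F_0$, and $F$ has the form \eqref{eq:comp}, with $G$ conditioned on $(x_0,\infty)$ as the component. Steps 1 and 2 apply.

\emph{Step 4: necessity in (b).} The idea is that under almost sure convergence the threshold cannot skip any level. Fix $h>0$ and put $s=e^{-h/2}$. By the almost sure form of \eqref{eq:Y}, there is a finite random $M$ such that for $m\ge M$,
\[
 Y_{(\lceil sk_m\rceil),m}\le Y_{(k_m),m}+h,\qquad k_m-\lceil sk_m\rceil\ge(1-s)k_m/2 .
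\]
Let $\tau_y=\inf\{m:Y_{(k_m),m}>y\}$. Then $\tau_y\to\infty$ a.s.\ as $y\to\infty$.

Suppose $M<\tau_y<\infty$ and take $m=\tau_y-1$. Fewer than $k_m$ of $Y_1,\dots,Y_m$ exceed $y$, while at least $k_{m+1}\ge k_m$ of $Y_1,\dots,Y_{m+1}$ do. So exactly $k_m-1$ of the first $m$ exceed $y$. At most $\lceil sk_m\rceil-1$ of them exceed $y+h$. Thus
\[
 \frac1m\#\{i\le m:y<Y_i\le y+h\}\ge\frac{1-s}{2t_m}.
\]
Apply \eqref{eq:key} with $t=e^{y/(1-\delta)}$. For large $y$, the resulting $n$ has $P[M<\tau_y\le n]\ge\delta/4$, and $t_m\le t$ on this event. The maximal ergodic inequality states that $P[\sup_m m^{-1}\sum_{i\le m}f_i\ge\lambda]\le Ef_1/\lambda$ for stationary $f_i\ge0$. It gives
\[
 P[y<Y_1\le y+h]\ge\frac{\delta(1-s)}8\,e^{-y/(1-\delta)} .
\]

Since $h$ and $\delta$ are arbitrary, there are positive $w_l\uparrow\infty$ with
\[
 P[y<Y_1\le y+1/l]\ge e^{-y-y/l},\qquad y\ge w_l .
\]
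Let $g(y)=y/l$ on $[w_l,w_{l+1})$, and take $\Phi$ and $y_0\ge w_1$ as in \eqref{eq:minor}. Define $y_{i+1}=y_i+1/l$ when $y_i\in[w_l,w_{l+1})$. Then $y_i\to\infty$, $y_{i+1}-y_i\to0$, and $F_Y$ gives $(y_i,y_{i+1}]$ mass at least $\Phi(y_i)$.

On each of these intervals, scale $F_Y$ down so that its mass is $\Phi(y_i)-\Phi(y_{i+1})$. This defines a nonzero measure $\nu\le F_Y$ with $\nu(y_i,\infty)=\Phi(y_i)$, and therefore $\nu(y,\infty)\sim\Phi(y)$. Its image under $y\mapsto e^{\xi y}$ is the measure $cG$ required in \eqref{eq:comp}.
\end{proof}

\subsection{Spacing case}
For iid data in $MDA(\xi)$, the scales \eqref{eq:anch} and \eqref{eq:spac} are asymptotically equivalent once $\kappa$ or $a$ is chosen correctly. For stationary data they are not, and Theorem \ref{thm:lower} has no counterpart for \eqref{eq:spac}.

\begin{theorem}\label{thm:any}
Let $F$ be absolutely continuous, let $\xi<1$, and let $K=K_n$ be intermediate. There is a stationary ergodic sequence with marginal $F$ that satisfies \eqref{eq:L} with the spacing scales \eqref{eq:spac} for every intermediate $k\le K$.
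\end{theorem}

This example and the one in Theorem \ref{thm:sharp} are built from \emph{runs}. Take integers $L_j\ge1$ and numbers $0<s_j\le2^{-j}$, for $j\ge1$. Independently for each $j$ and each $i\in\mathbb Z$, declare $\{i,\dots,i+L_j-1\}$ a run of level $j$ with probability $s_j/L_j$. A given time is covered by a run of level $j$ with probability between $s_j/2$ and $s_j$. Let $J_i$ be the highest level of a run covering $i$, or $0$ if there is none. Almost surely every $J_i$ is finite and $J_n^*:=\max_{1\le i\le n}J_i\to\infty$.

\begin{proof}
Take $s_j=2^{-j}$, and $L_j$ so large that $K_n/n\le8^{-j}$ for $n\ge L_j$. Let $N_{j,n}$ count the times in $[1,n]$ covered by runs of level $j$. We claim that
\begin{equation}\label{eq:runs}
 P[0<N_{j,n}<K_n]\le8\cdot2^{-j}\qquad\text{for all }j,n\ge1 .
\end{equation}
If $L_j\ge K_n$, the event forces a run of level $j$ to cover $1$ or $n$, which has probability at most $2^{1-j}$. If $L_j<K_n$, then $EN_{j,n}\ge2^{-j-1}n\ge4^jK_n/2\ge2K_n$. Also $\operatorname{Var}N_{j,n}\le2L_jEN_{j,n}$. Chebyshev's inequality gives $P[N_{j,n}<K_n]\le8L_j/EN_{j,n}\le16\cdot4^{-j}$, and \eqref{eq:runs} follows.

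For $j\ge0$ choose $m_j\ge1$ with $P[J^*_{m_j}\le j]\le2^{-j}$. Let $(V_i^{(j)})_i$ be a stationary chain with uniform law on $(0,1)$ that is redrawn with probability $2^{-j}/m_j$ at each step and otherwise stays put. Let $Z_i$ be iid standard GPD with shape $\xi$. Take the runs, these chains and the $Z_i$ independent.

Cut $(0,1)$, from left to right, into intervals $I_0,I_1,\dots$ of lengths $|I_j|=P[J_0=j]>0$, and put $f_j(v)=F^\leftarrow(\inf I_j+v|I_j|)$. With $\langle\cdot\rangle$ denoting fractional part, and constants $\sigma_j>0$ to be chosen, define
\[
 X_i=f_j\big(\langle V_i^{(j)}+\sigma_jZ_i\rangle\big)\qquad\text{on }[J_i=j].
\]
Given $J_i$, the fractional part is uniform, so $X_i$ has law $F$. The sequence is ergodic, being a factor of a product of processes that are mixing in the sense of ergodic theory. Since $F^\leftarrow$ is strictly increasing, a larger $J_i$ gives a larger $X_i$.

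The derivative of $F^\leftarrow$ exists and is finite almost everywhere. It is also positive almost everywhere. Indeed, the set where it vanishes has a Lebesgue null image, and that image has $F$-measure zero. Consequently, with $V=V_1^{(j)}$,
\[
 \frac{f_j(\langle V+\sigma Z_i\rangle)-f_j(V)}{\sigma f_j'(V)}\to Z_i\quad\text{a.s. as }\sigma\downarrow0,\qquad 1\le i\le m_j .
\]
A plot with a spacing scale is unchanged by increasing affine maps, and it is continuous in the data where they are distinct. So for $j\ge1$ we can choose $\sigma_j$ such that the following holds with probability at least $1-2^{-j}$. For all $\Gamma\subset\{1,\dots,m_j\}$, all $2\le k\le|\Gamma|$ and each scale in \eqref{eq:spac}, the plots of
\[
 \big(f_j(\langle V+\sigma_jZ_i\rangle)\big)_{i\in\Gamma}\qquad\text{and}\qquad(Z_i)_{i\in\Gamma}
\]
are within Hausdorff distance $1/j$. Take $\sigma_0=1$.

Let $\Gamma_n=\{1\le i\le n:J_i=J_n^*\}$. On $[J_n^*=j]$, outside an event of probability at most $11\cdot2^{-j}$, we have $|\Gamma_n|\ge K_n$ and $n\le m_j$, the chain $V^{(j)}$ is constant on $[1,m_j]$, and the approximation above holds. These bounds are summable in $j$, and $J_n^*\to\infty$. So for $k\le K$, the Hausdorff distance between $\mathcal S_n(D_n)$ and the plot of $(Z_i)_{i\in\Gamma_n}$ tends to zero in probability.

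Given $\Gamma_n$, the latter data are iid GPD. Their excesses over their $k$th largest value are, up to a common factor, an ordered standard GPD sample. Now \eqref{eq:exact} completes the proof.
\end{proof}

\subsection{Mixing case}
We finally ask how much independence restores the full converse. The relevant condition is
\begin{equation}\label{eq:mix}
 \frac nk\,\alpha(\lceil ck\rceil)\to0 .
\end{equation}

\begin{theorem}\label{thm:mix}
Let $(X_i)$ be stationary and $\xi<1$. Each of the following implies $F\in MDA(\xi)$.
\begin{enumerate}[(a)]
\item For one intermediate sequence, \eqref{eq:L} holds with an anchored scale and \eqref{eq:mix} holds for some $0<c<1$.
\item For one intermediate sequence, \eqref{eq:L} holds with some random $D_n$ and \eqref{eq:mix} holds for every $c>0$.
\item The sequence is ergodic, and for every intermediate sequence \eqref{eq:L} holds with some random $D_n$.
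\end{enumerate}
\end{theorem}

Part (b) covers iid data with no moment condition and any normalization. Part (c) shows that the restriction $k\le K$ in Theorem \ref{thm:any} cannot be removed.

\begin{proof}
(a) Recall that $\bar F_Y(y)\downarrow0$ as $y\uparrow y^*$. Fix $\eta>0$ and let $n=n(y)$ be the first index with $t_n\bar F_Y(y)\ge\eta$. As $y\uparrow y^*$ we have $n\to\infty$ and, by \eqref{eq:tn}, $t_n\bar F_Y(y)\to\eta$. Put
\[
 N(v)=\#\{i\le n:Y_i>v\},\qquad N=N(y),\qquad \ell=\lceil ck\rceil,\qquad d=(1-c)/3 .
\]
Call $i\le n$ \emph{leading} if $Y_i>y$ and at least $dk$ indices $j\in[i+\ell,n]$ have $Y_j>y$. If $N\ge k$ and $k$ is large, there are at least $N-\ell-dk\ge dN$ leading indices. Therefore
\[
 E[N;N\ge k]\le\frac nd\Big(\bar F_Y(y)P[N\ge dk]+\alpha(\ell)\Big).
\]
Markov's inequality and \eqref{eq:mix} give
\begin{equation}\label{eq:UI}
 \limsup_{y\uparrow y^*}\frac1kE[N;N\ge k]\le\frac{\eta^2}{d^2}.
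\end{equation}

Inverting \eqref{eq:Y} and using monotonicity, we get
\[
 \sup_{w\ge0}\Big|\frac1kN\big(Y_{(k)}+wa(t_n)\big)-e^{-w}\Big|\toP0 .
\]
Fix $x>0$ and let $\Delta=k^{-1}|N(y+xa(t_n))-e^{-x}N|$, so that $\Delta\le N/k$. On $[N<k]$ we have $y\ge Y_{(k)}$. Hence $E[\Delta;N<k]\to0$ by bounded convergence. Combining this with \eqref{eq:UI} gives
\[
 \limsup_{y\uparrow y^*}\Big|\frac{\bar F_Y(y+xa(t_n))}{\bar F_Y(y)}-e^{-x}\Big|\le\frac{\eta}{d^2}.
\]
Now $a(t_n)\sim f(y):=a(1/\bar F_Y(y))$, and $f$ does not depend on $\eta$. Use monotonicity in $x$ and let $\eta\downarrow0$ to obtain
\[
 \frac{\bar F_Y(y+xf(y))}{\bar F_Y(y)}\to e^{-x},\qquad x>0 .
\]
For $\xi=0$ this is the usual criterion for $MDA(0)$. For $\xi\ne0$ we have $f\equiv1$, and it says that $\bar F\in RV_{-1/\xi}$ if $\xi>0$, or $\bar F(\kappa-1/\cdot)\in RV_{1/\xi}$ if $\xi<0$.

(b) and (c). Let $N$ now count the $i\le n$ for which $X_i$ lies in a given half-line. We first show that, uniformly over half-lines,
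\begin{equation}\label{eq:LLN}
 E|N-EN|=o(k+EN).
\end{equation}
In case (c), the Glivenko--Cantelli theorem for ergodic sequences makes the left side $o(n)$ uniformly. So \eqref{eq:LLN} holds for an intermediate sequence with $k/n\to0$ slowly enough, and we work with that sequence.

In case (b) we use a standard Lindeberg-type argument; see \citet{R17} for such bounds. Let $\eta_i$ be the centered indicators and $S_i$ their partial sums, with $S_i=0$ for $i\le0$. For $R>0$ define $g$ by $g(0)=0$ and $g'(x)=\max\{-1,\min\{x/R,1\}\}$. Then $|x|\le g(x)+R/2$ and, for $\ell\ge1$,
\[
 g(S_i)-g(S_{i-1})\le\eta_i\,g'(S_{i-\ell})+\ell|\eta_i|/R .
\]
The first term on the right has mean at most $4\alpha(\ell)$, by the covariance inequality for bounded variables. Summing over $i$ and optimizing in $R$ gives
\[
 E|N-EN|\le4n\alpha(\ell)+2\sqrt{\ell\,EN}.
\]
Take $\ell=\lceil ck\rceil$ with $c$ arbitrarily small to get \eqref{eq:LLN}.

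Apply \eqref{eq:LLN} to the open and the closed half-line starting at $b(t_n/s)$. For $0<s'<s<s''\le1$, it follows that with probability tending to one
\[
 X_{(\lceil s''k\rceil)}\le b(t_n/s)\le X_{(\lceil s'k\rceil)} .
\]
By Lemma \ref{lem:plot}, $(b(t_n/s)-X_{(k)})/D_n\toP\psi_\xi(s)$ for $0<s<1$. A ratio of differences eliminates the random terms. So along $t=2t_n$,
\begin{equation}\label{eq:ERV}
 \frac{b(tx)-b(t)}{b(2t)-b(t)}\to\frac{\psi_\xi(1/x)}{\psi_\xi(1/2)}
\end{equation}
locally uniformly in $x>1/2$.

For general $t\to\infty$, the first $n$ with $2t_n\ge t$ has $2t_n/t\to1$ by \eqref{eq:tn}. Hence \eqref{eq:ERV} holds as $t\to\infty$. The case $x=4$ shows that doubling $t$ multiplies the denominator by $2^\xi+o(1)$, and this extends \eqref{eq:ERV} to all $x>0$. That relation is de Haan's criterion for $F\in MDA(\xi)$ \citep[Theorem 1.1.6]{HF06}.
\end{proof}

The counterexample for slower mixing uses runs slightly longer than $k$. The top $k$ values of such a run look exactly right, and the remaining values carry an atom that the plot does not reach.

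\begin{theorem}\label{thm:sharp}
Let $k$ be intermediate, with $k_m/m\le Ck_n/n$ for some $C\ge1$ and all $m\ge n$. Let $\bar\alpha(m)$ be positive and nonincreasing, and suppose that for some $c>1$
\[
 \limsup_{n\to\infty}\frac nk\,\bar\alpha(\lceil ck\rceil)>0 .
\]
Then for each $\xi<1$ there is a stationary sequence with $\alpha(m)\le\bar\alpha(m)$ for all $m\ge1$ whose marginal is in no maximal domain of attraction, although \eqref{eq:L} holds with the anchored scale (with $\kappa=0$, $a\equiv1$) and with the spacing scales.
\end{theorem}

\begin{proof}
Choose $0<\theta<1$ such that $\bar\alpha(\lceil ck_n\rceil)\ge4\theta k_n/n$ for all $n$ in an infinite set $\mathcal N$, and fix $q\in(1/c,1)$. We recursively choose $n_1<n_2<\cdots$ in $\mathcal N$ and heights $0=y_0<y_1<\cdots$. The runs will have parameters
\[
 L_j=\lceil ck_{n_j}\rceil,\qquad s_j=\theta p_j,\qquad\text{where }p_j=k_{n_j}/n_j,\quad p_0=1 .
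\]
Suppose the levels below $j$ have been defined. Let $h_{j,i}$ be the largest $y_l$, $l<j$, for which a run of level $l$ covers $i$, or $0$ if there is none. Put $w_j=Ee^{h_{j,0}}$, and define $y_j$ in terms of $n_j$ by
\begin{equation}\label{eq:yj}
 qw_je^{-y_j}=4Cp_j .
\end{equation}
Take $n_j$ so large that $p_j\le p_{j-1}/2$, $y_j\ge y_{j-1}+1$ and, by the ergodic theorem,
\begin{equation}\label{eq:erg}
 P\Big[\sum_{i=1}^ne^{h_{j,i}}<nw_j/2\Big]\le\frac1j\qquad\text{for all }n\ge n_j .
\end{equation}
Let $U_i$ be iid and independent of the runs, with $P[U_i=0]=1-q$ and $P[U_i>u]=qe^{-u}$ for $u\ge0$. Set
\[
 \tilde Y_i=y_{J_i}+U_i,\qquad X_i=\xi^{-1}e^{\xi\tilde Y_i}\quad(\xi\ne0),\qquad X_i=\tilde Y_i\quad(\xi=0).
\]

\emph{Mixing.} Fix $m\ge1$ and let $j$ be the first level with $L_j>m$. Deleting the runs that start at times $\le0$ makes $(X_i)_{i\ge m}$ independent of the original $(X_i)_{i\le0}$. It changes $(X_i)_{i\ge m}$ with probability at most $\sum_{l\ge j}s_l\le2s_j$. Hence $\alpha(m)\le4s_j\le\bar\alpha(L_j)\le\bar\alpha(m)$.

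\emph{The marginal.} We have $P[J_0=j]\ge s_j/4$. With \eqref{eq:yj} this gives
\[
 P[\tilde Y_0=y_j]\ge(1-q)\theta p_j/4,\qquad P[\tilde Y_0>y_j]\le(2\theta+4C)p_j .
\]
So $\bar F(x-)/\bar F(x)$ does not tend to $1$ at the right endpoint. That limit is necessary for $F$ to lie in any maximal domain of attraction \citep[Theorem 1.7.13]{LLR83}.

\emph{The plot.} For $n_j\le n<n_{j+1}$ let $\Lambda=\max\{y_j,y_{J_n^*}\}$. Given the runs, the events $[\tilde Y_i>\Lambda]$, $1\le i\le n$, are independent, and their expected number is
\[
 \mu=q\sum_{i=1}^n\exp(y_{J_i}-\Lambda).
\]
If $J_n^*\le j$, then outside the event in \eqref{eq:erg} we have $\mu\ge2Cnp_j\ge2k_n$. If $J_n^*>j$, then outside an event of probability at most $2s_j$, no run of level above $j$ covers $1$ or $n$. A whole run of level $J_n^*$ then lies in $[1,n]$. Its length is at least $ck_n$, so $\mu\ge qck_n$.

Since $qc>1$, Chebyshev's inequality shows that, with probability tending to one, at least $k$ of the $\tilde Y_i$ exceed $\Lambda$. Given the runs and the set of these indices, the excesses over $\Lambda$ are iid standard exponential. So $\tilde Y_{(i)}-\tilde Y_{(k)}$, $i<k$, is conditionally an ordered standard exponential sample. The anchored scale equals $e^{\xi\tilde Y_{(k)}}$, and \eqref{eq:exact} applies.
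\end{proof}

Two examples show how Theorems \ref{thm:mix} and \ref{thm:sharp} fit together. For $k=\lceil n^\vartheta\rceil$, $0<\vartheta<1$, and the class of sequences with $\alpha(m)\le m^{-r}$, $r>0$, the converse holds if and only if $\vartheta(1+r)>1$. This is so for the anchored and the spacing scales alike. For intermediate $k\sim\tau\log n$ and the class $\alpha(m)\le e^{-\lambda m}$, $\lambda>0$, the anchored converse holds if $\lambda\tau>1$ and fails if $\lambda\tau<1$. The theorems do not cover $\lambda\tau=1$, nor the spacing scales when $\lambda\tau>1$.

\end{document}
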